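# Seeding and rounding: Optimal guarantees for the Best Regulator Set problem under α-modularity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Best Regulator Set problem asks for $k$ out of $n$ candidate regulators that best explain a set of genes, each gene using at most $d$ of them. When the total score $F$ is monotone and α-modular, Pe'er, Regev and Tanay stated a guarantee of $1/(\alpha+1)$, and later work raised it to essentially $1-e^{-1/\alpha}$. Under the same hypothesis we obtain a strictly better ratio for every $2\le r<k$, using $O(kn^r)$ evaluations of $F$. For fixed $\alpha,k,r$ and growing $n$, this ratio is optimal among black-box algorithms that make $o(n^{r+1})$ evaluations. For fixed $r$ the gain vanishes as $k$ grows, and we prove that a constant gain is NP-hard, even for explicit instances with $d=2$.

A constant gain is possible for $\alpha>1$ under the stronger hypothesis that each gene's valuation is α-modular. For fixed $d$ and rational α, we give a randomized polynomial-time algorithm for this case whose ratio is optimal up to any $\varepsilon>0$, unless NP = RP. The optimal ratio is at least $1-e^{-\xi}$, where $\xi=d/(1+\alpha(d-1))$. It equals ξ when $d\ge2$ and $\alpha\ge2\cdot10^4d^6$.

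**Keywords:** gene networks; approximation algorithms; α-modular functions; hardness of approximation.

## INTRODUCTION

A regulatory network is easier to estimate when a few regulators account for many genes. Pe'er *et al.* (2002) cast the choice of these regulators as the *Best Regulator Set* problem and proposed the greedy Minreg algorithm. Their theorem states that $(\alpha+1)F_{minreg}\ge F_{opt}$ if the total score is monotone and α-modular, a notion due to Lehmann *et al.* (2001).

Such functions are now also called $(1/\alpha)$-weakly DR-submodular. The analysis of Das and Kempe (2011) gives greedy selection the ratio $1-e^{-1/\alpha}$, and the curvature bound of Smith and Thai (2017) refines it to $1-(1-1/(1+\alpha(k-1)))^k$. Harshaw *et al.* (2019) showed that polynomially many black-box evaluations cannot beat $1-e^{-1/\alpha}$ by a constant. Their result does not settle the regulator problem, where $F$ is an explicit sum of terms with bounded indegree.

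We give three groups of results. First, under the original hypothesis, we improve these guarantees and find the exact trade-off between the ratio and the query exponent (Theorems 1 and 2). This extends the result of Nemhauser and Wolsey (1978) for $\alpha=1$. Second, we show that under this hypothesis bounded indegree does not improve the leading constant (Theorem 5). Finally, when every gene is α-modular on its own, we show that it does. For this case we give an optimal algorithm for each fixed $d$ and rational α, and compute its ratio exactly for large α (Theorems 3, 4 and 6).

## REGULATION MODEL

### Formal problem definition

**PROBLEM 1.** Best Regulator Set (Pe'er *et al.*, 2002). *The input consists of genes $\mathcal X$, a set $\mathcal C$ of $n$ candidates, integers $1\le d\le k\le n$, and nonnegative values $Score(X,P)$ with $Score(X,\emptyset)=0$. Put*

$$f_X(R)=\max_{P\subseteq R,\ |P|\le d}Score(X,P),\qquad F(R)=\sum_{X\in\mathcal X}f_X(R).$$

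*The goal is to maximize $F(R)$ subject to $|R|\le k$. The optimum is denoted $F_{opt}$.*

All set functions below are monotone and vanish on $\emptyset$. We write $f(A|R)=f(A\cup R)-f(R)$.

**DEFINITION 1.** *A function $f$ is α-modular, for $\alpha\ge1$, if $f(c|R')\le\alpha f(c|R)$ for all $c$ and all $R\subseteq R'$. It has rank at most $d$ if every $R$ contains a set $P$ with $|P|\le d$ and $f(P)=f(R)$.*

The first condition is equivalent to the definition used by Pe'er *et al.* Every valuation $f_X$ has rank at most $d$.

**LEMMA 1.** *Let $f$ be α-modular.*

*(a) If $c\in Q$, then $f(Q|R)\le f(c|R)+\alpha\sum_{z\in Q\setminus c}f(z|R)$. Consequently,*

$$\sum_{c\in Q}f(c|R)\ge\frac{|Q|}{1+\alpha(|Q|-1)}\,f(Q|R).$$

*(b) The contraction $f(\cdot|A)$ is α-modular. So is the substitution $R\mapsto f(\bigcup_{c\in R}L_c)$, for any sets $L_c$. Both operations preserve rank at most $d$. Sums of α-modular functions are α-modular.*

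*Proof.* For (a), add the elements of $Q$ one at a time, starting with $c$. Then average over $c$. For substitution, add the elements of $L_c$ one at a time and compare the marginals term by term. Any $d$ elements of the union come from at most $d$ of the sets $L_c$. The other claims follow directly from the definitions. ∎

### Evaluating the score

We evaluate $F$ exactly, which takes polynomial time for fixed $d$. The printed Minreg algorithm instead chooses each gene's parents by an inner greedy loop. For general scores, that shortcut invalidates the guarantee.

To see this, take $d=2$ and $k\ge4$. The candidates are a $k$-set $O$, a decoy $z$, and $k$ spare regulators.

- One gene scores 2 if $P$ meets $O$.
- For each $a\in O$, a gene scores 1 if $a\in P$ and $|P\cap O|\ge2$. Otherwise it scores $3/k$ if $z\in P$, and 0 if not.
- Each spare regulator has a private gene of value $1/k$.

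Without $z$, successive elements of $O$ add $2,2,1,1,\dots$ to $F$. With $z$, all but the first of these gains shrink by the factor $1-3/k$. Hence $F$ is 1-modular.

Minreg selects $z$ and then one element of $O$. From then on its inner loop takes $z$ first for every gene of the second kind, so only spare regulators appear to help. It finishes with $F<6$, whereas $F_{opt}\ge k+2$.

## APPROXIMATION ALGORITHM

### Seeded greedy algorithm

Greedy selection does badly when regulators reveal their value only in combination. We counter this by trying every small starting set, as in Nemhauser and Wolsey (1978).

```
Seeded Greedy (parameter r)
foreach A ⊆ C with |A| = r − 1 {
    set R = A
    while |R| < k, add to R a candidate c ∉ R maximizing F(c|R) }
return the best R found
```

**Fig. 1.** The seeded algorithm. It makes $O(kn^r)$ evaluations of $F$ and does not need to know α.

### Approximation bounds

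For $1\le r<k$, put $M=\alpha(k-r)$ and

$$\rho_r=1-\frac{M}{M+r}\left(\frac{M}{M+1}\right)^{k-r}.$$

The value $\rho_1$ is the known finite-$k$ bound quoted in the introduction.

**THEOREM 1.** *If $F$ is monotone and α-modular, Seeded Greedy returns a set $R$ with $F(R)\ge\rho_rF_{opt}$. The ratio $\rho_r$ increases strictly with $r$, and*

$$\rho_r\ \ge\ 1-e^{-1/\alpha}+e^{-1/\alpha}\,\frac{r-1}{\alpha k}.$$

*Proof.* Let $O$ be an optimal $k$-set. Order it greedily as $o_1,\dots,o_k$, with prefixes $O_i$ and gains $g_i=F(o_i|O_{i-1})$. Put $D=F_{opt}-F(O_r)$.

For $i\le r$, each element of $O\setminus O_r$ adds at most $\alpha g_i$ to any superset of $O_{i-1}$. Thus $D\le Mg_i$. Summing over $i\le r$ gives $rD\le M(F_{opt}-D)$, so $D\le\frac{M}{M+r}F_{opt}$.

Consider the run with seed $O_{r-1}$, and let $R_t$ be its set of size $t$. Then $F(R_r)\ge F(O_r)$. For $r\le t<k$, apply Lemma 1(a) to the $k-r+1$ elements of $O\setminus O_{r-1}$:

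$$F_{opt}-F(R_t)\le(M+1)\bigl(F(R_{t+1})-F(R_t)\bigr).$$

Each of the last $k-r$ steps therefore multiplies the deficit by at most $M/(M+1)$. This proves the guarantee.

Write $m=k-r$, and note that $M+r\le\alpha k$. The derivative of $-\ln(1-\rho_r)$ with respect to $m$ is

$$-\frac{k}{m(M+r)}+\ln\Bigl(1+\frac1M\Bigr)-\frac1{M+1}.$$

It is negative, since the first term is at most $-1/M$. Finally, $(m+1)/(M+1)\ge1/\alpha$ gives

$$1-\rho_r=\frac{M+1}{M+r}\Bigl(1-\frac1{M+1}\Bigr)^{m+1}\le\Bigl(1-\frac{r-1}{\alpha k}\Bigr)e^{-1/\alpha}.\qquad∎$$

The formula for $\rho_r$ cannot be improved. The proof uses a hidden optimum, in the manner of Nemhauser and Wolsey (1978) and Harshaw *et al.* (2019).

**THEOREM 2.** *Fix $\alpha\ge1$ and $1\le r<k$, and let $n\to\infty$. Any randomized algorithm that accesses $F$ only through $o(n^{r+1})$ evaluations has expected ratio at most $\rho_r+o(1)$ on some monotone α-modular $F$.*

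*Proof.* Define $\psi(0)=1$ and $\psi(s+1)=\psi(s)-\Delta(s)$, where

$$\Delta(s)=\begin{cases}1/(M+r)&s<r,\\ \psi(s)/(M+1)&r\le s<k,\\ \min\{\psi(s),\Delta(k-1)\}&s\ge k.\end{cases}$$

Then Δ is nonincreasing, $\psi(k)=1-\rho_r$, and ψ vanishes from some constant $L$ onward. Moreover,

$$\psi(s+1)\le M\Delta(s)\qquad(s\ge r-1).\tag{1}$$

Indeed, equality holds for $s<k$. For $s\ge k$, either $\Delta(s)=\Delta(k-1)$ or $\psi(s+1)=0$.

For a $k$-set $O$, write $i=|R\cap O|$ and $j=|R\setminus O|$, and put

$$F_O(R)=\begin{cases}1-\psi(i+j)&i\le r,\\ 1-\psi(r+j)\,\dfrac{k-i}{k-r}&i\ge r.\end{cases}$$

The marginal of an element outside $O$ is nonnegative and nonincreasing in $i$ and $j$. The marginal of an element of $O$ is $\Delta(i+j)$ for $i<r$ and $\psi(r+j)/(k-r)$ for $i\ge r$. Each expression is nonincreasing on its own range. For $i<r$ and $j'\ge j$, inequality (1) gives

$$\frac{\psi(r+j')}{k-r}\le\alpha\Delta(r-1+j)\le\alpha\Delta(i+j).$$

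So $F_O$ is monotone and α-modular, with $F_O(O)=1$.

We have $F_O(R)=1-\psi(|R|)$ unless $i>r$ and $j<L$. The exception requires $|R|<L+k$, so for fixed $R$ and uniformly random $O$ it has probability $O(n^{-r-1})$. Run the algorithm on the function $1-\psi(|R|)$, counting its output as a query. With probability $1-o(1)$, all answers agree with $F_O$. The output then has value at most $1-\psi(k)=\rho_r$. ∎

## MODULARITY OF INDIVIDUAL GENES

In this section we assume that every $f_X$ is α-modular, and call such an instance *gene-wise α-modular*. This implies that $F$ is α-modular, and it is the setting closest to that of Lehmann *et al.* (2001). Put

$$\beta=\frac1{1+\alpha(d-1)},\qquad \xi=d\beta.$$

For $\alpha>1$ we have $\xi>1/\alpha$.

Greedy selection already benefits. Let $O$ be an optimal $k$-set, and choose $d$-sets $Q_X\subseteq O$ with $f_X(Q_X)=f_X(O)$. Applying Lemma 1(a) to each $Q_X$ gives

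$$\sum_{c\in O}F(c|R)\ge\xi\,(F_{opt}-F(R)).$$

Each step closes a $\xi/k$ fraction of the deficit, so the ratio is at least $1-e^{-\xi}$. To reach the optimal ratio we use a linear program.

### Rounding algorithm

Let μ assign nonnegative weights, of total at most 1, to the $d$-subsets of a finite set. Let $R_\mu$ contain each $c$ independently with probability $1-\exp(-\sum_{Q\ni c}\mu(Q))$.

**DEFINITION 2.** *The constant $\kappa(\alpha,d)$ is the infimum of*

$$\frac{\mathbb E f(R_\mu)}{\sum_Q\mu(Q)f(Q)}$$

*over all α-modular $f$ of rank at most $d$ and all μ for which the denominator is positive.*

This is a Poisson form of the correlation gap (Agrawal *et al.*, 2010).

```
Rounding
maximize    Σ_X Σ_{|Q|=d} μ_X(Q) f_X(Q)    over μ, y ≥ 0
subject to  Σ_Q μ_X(Q) ≤ 1                 for all X
            Σ_{Q∋c} μ_X(Q) ≤ y_c           for all X and c
            Σ_c y_c ≤ k
put each c in R' independently with probability 1 − exp(−y_c)
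return R', or a uniformly random k-subset of R' if |R'| > k
```

**Fig. 2.** The rounding algorithm. The program has polynomial size for fixed $d$.

**THEOREM 3.** *Fix $d$ and $\varepsilon>0$. A randomized polynomial-time algorithm has expected ratio at least $\kappa(\alpha,d)-\varepsilon$ on all gene-wise α-modular instances.*

*Proof.* The sets $Q_X$ show that the program has value at least $F_{opt}$. By monotonicity and Definition 2, $\mathbb EF(R')\ge\kappa F_{opt}$. It remains to bound the loss in the last line of Figure 2.

Fix $X$ and $t>0$. List the sets $P$ with $|P|\le d$ and $f_X(P)\ge t$. The event $f_X(R')\ge t$ occurs exactly when $R'$ contains a listed set. Condition on $P$ being the first such set. On the coordinates outside $P$, this is a decreasing event.

Under a product measure, a decreasing event cannot raise the mean of an increasing function (Harris, 1960). The mean and variance of $|R'|$ are at most $k$, so the conditional mean of $(|R'|-k)^+$ is at most $d+\sqrt k$. Hence $P$ survives with probability at least $1-d(d+\sqrt k)/k$.

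Integrate over $t$ and sum over $X$. The relative loss is at most ε once $k$ exceeds a constant depending on $d$ and ε. For smaller $k$, use exhaustive search. ∎

### Approximation bounds

**THEOREM 4.** *For all $\alpha\ge1$ and $d\ge1$,*

$$1-e^{-\xi}\le\kappa(\alpha,d)\le\xi.$$

*If $d\ge2$ and $\alpha\ge2\cdot10^4d^6$, then $\kappa(\alpha,d)=\xi=d/(1+\alpha(d-1))$.*

The gap between $1-e^{-\xi}$ and ξ comes from overlap among sampled regulators. Bounded rank forces a compensating gain on single regulators or on pairs, which the next lemma measures. Its exchangeability step is the sampling lemma for LP-type problems (Clarkson, 1995; Gärtner and Welzl, 2001).

**LEMMA 2.** *Let $g$ be α-modular. Let ν be a distribution on $d$-sets $Q$, with real targets $t(Q)\le g(Q)$ of mean $\bar t$. Independently for each $i$, draw $Q_i\sim\nu$ and a uniform element $c_i\in Q_i$. Put*

$$h_j=\mathbb E\,g(\{c_1,\dots,c_j\}),\qquad \delta_j=h_j-\bar t\,\bigl(1-(1-\beta)^j\bigr).$$

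*(a) For all $j\ge0$, $\delta_{j+1}\ge(1-\beta)\delta_j\ge0$.*

*(b) Suppose that $g$ has rank at most $d$, where $d\ge2$, and that $\alpha\ge48d^4$. If all targets lie in $[t_0,(1+\frac1{2d})t_0]$ for some $t_0>0$, then $\delta_2\ge\beta t_0/(64d^4)$.*

*Proof.* Lemma 1(a) gives $h_{j+1}-h_j\ge\beta(\bar t-h_j)$. Together with $\delta_0=0$, this proves (a).

For (b), scale so that $t_0=1$. Fix $Q$ and let $a=\max_{c\in Q}g(c)$. Lemma 1(a) gives $\sum_{c\in Q}g(c)\ge a+(t(Q)-a)/\alpha$. Since $\xi=\beta+(1-\beta)/\alpha$, it follows that

$$\sum_{c\in Q}g(c)-\xi\,t(Q)\ge\Bigl(1-\frac1\alpha\Bigr)(a-\beta t(Q)).$$

The left side is nonnegative by Lemma 1(a), and its mean is $d\delta_1$. Thus $x_i=(g(c_i)-\beta t(Q_i))^+$ satisfies $\mathbb Ex_i\le2d\delta_1$.

Let $m=2d^2$ and $S=\{c_1,\dots,c_m\}$. Among $m+1$ draws, at most $d$ have positive marginal with respect to all the others, because $g$ has rank at most $d$. By symmetry,

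$$\Pr[g(c_{m+1}|S)>0]\le\frac d{m+1}.$$

So with probability at least $1/2$, every element of a fresh $Q\sim\nu$ has zero marginal at $S$. In that case $g(Q|S)=0$ by Lemma 1(a), and hence $g(S)\ge1$.

On this event, some subset of $S$ with at most $d$ elements has value at least 1. Put $\Pi=\max_{i<j\le m}g(\{c_i,c_j\})$. Bounding two elements of that subset by Π and the others by α-modularity gives

$$1\le\Pi+\alpha(d-2)\Bigl(\beta\bigl(1+\tfrac1{2d}\bigr)+\max_{i\le m}x_i\Bigr).$$

Since $1-\alpha(d-2)\beta=(1+\alpha)\beta$, we obtain $\Pi+\alpha d\max_ix_i\ge\alpha\beta/2$ on this event. Bound the maxima by sums and take expectations:

$$2d^4h_2+4\alpha d^4\delta_1\ge\alpha\beta/4.$$

Now $h_2\le\delta_2+3\beta$, and $\delta_1\le\frac32\delta_2$ by (a). Therefore

$$8\alpha d^4\delta_2\ge\alpha\beta/4-6d^4\beta\ge\alpha\beta/8.\qquad∎$$

*Proof of Theorem 4.* For the upper bound, take one $d$-set $Q$ of weight $p$. Give a set containing $j\ge1$ elements of $Q$ the value $(1+\alpha(j-1))\beta$. The marginals are β and $\alpha\beta$, so this function is α-modular. Its ratio in Definition 2 tends to ξ as $p\to0$.

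For the lower bounds, fix $f$ and μ, and put $V=\sum_Q\mu(Q)f(Q)$. If μ has total weight $p$, then $R_\mu$ is distributed as the set of $K$ draws from Lemma 2, with $\nu=\mu/p$ and $K\sim\mathrm{Poisson}(dp)$. Taking $t(Q)=f(Q)$ in part (a) gives

$$\mathbb Ef(R_\mu)\ge\frac Vp(1-e^{-\xi p})\ge(1-e^{-\xi})V.$$

Now assume $d\ge2$ and $\alpha\ge2\cdot10^4d^6$, so that $\xi\le2/\alpha\le10^{-4}d^{-6}$. Discard the sets of value zero. Put $\theta=1+\frac1{4d}$ and $v_j=\theta^j$ for $j\in\mathbb Z$. Block $j$ consists of the sets with $f(Q)\in[v_j,\theta v_j)$. Let $p_j$ be its weight and $V_j$ its contribution to $V$. Generate the draws block by block in increasing order, and let $\Phi_j$ be the expected value of $f$ after block $j$.

*One block.* Consider a block with $p_j>0$. Condition on the set $A$ drawn earlier, and write $a=f(A)$. Apply Lemma 2 to $g=f(\cdot|A)$ with targets $f(Q)-a$. If $a\le v_j/2$, part (b) applies with $t_0=v_j-a$. Otherwise we use $\delta_2\ge0$. In both cases,

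$$\delta_2\ge\frac{\beta(v_j-2a)}{64d^4}.$$

The block makes $K\sim\mathrm{Poisson}(dp_j)$ draws. By part (a),

$$\mathbb E\delta_K\ge\delta_2\,\mathbb E\bigl[(1-\beta)^K1_{K\ge2}\bigr]=\delta_2\,e^{-\xi p_j}\Pr[\mathrm{Poisson}((d-\xi)p_j)\ge2]\ge\frac{\delta_2p_j^2}2.$$

The last step uses $\Pr[\mathrm{Poisson}(\lambda p)\ge2]\ge p^2\Pr[\mathrm{Poisson}(\lambda)\ge2]$, which follows by thinning, together with $d-\xi\ge1.99$.

The rest of the block's expected gain is

$$\Bigl(\frac{V_j}{p_j}-a\Bigr)(1-e^{-\xi p_j})\ge\xi V_j-\xi^2p_j^2v_j-\xi p_ja.$$

Put $\tau=1/(128d^5)$, so that $\mathbb E\delta_K\ge\tau\xi p_j^2(v_j-2a)$. Add the two gains, average over $A$, and use $\xi\le\tau/2$. This yields

$$\Phi_j\ge(1-2\xi p_j)\Phi_{j-1}+b_j,\qquad b_j=\xi V_j+\tfrac12\tau\xi p_j^2v_j.\tag{2}$$

*All blocks.* We have $b_j\le2\xi p_jv_j$. Put $T=\sum_jp_j^2v_j$. Iterating (2) gives

$$\mathbb Ef(R_\mu)\ge\sum_jb_j\Bigl(1-2\xi\sum_{i>j}p_i\Bigr)\ge\xi V+\tfrac12\tau\xi T-4\xi^2\sum_{j<i}p_ip_jv_j.$$

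Write $p_ip_jv_j=\theta^{-(i-j)/2}(p_i\sqrt{v_i})(p_j\sqrt{v_j})$, and apply Cauchy–Schwarz for each value of $i-j$. Then

$$\sum_{j<i}p_ip_jv_j\le\frac T{\sqrt\theta-1}\le9dT.$$

Since $36d\xi\le\tau/2$, we conclude that $\mathbb Ef(R_\mu)\ge\xi V$. ∎

## HARDNESS OF APPROXIMATION

We now prove lower bounds for instances whose scores are listed explicitly. The reductions follow the pattern of Feige (1998). Barman *et al.* (2021) used that pattern to match a Poisson rounding bound for concave coverage. Our functions need not be submodular, so we must also prevent a solution from concentrating its budget on part of the instance.

### Label Cover

A Label Cover instance is a biregular bipartite graph $(U,W,E)$ with maps $\pi_e:\Sigma_U\to\Sigma_W$. A labelling satisfies $e=(u,w)$ if $\pi_e$ sends the label of $u$ to that of $w$. For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies at most a δ fraction of the edges (Arora *et al.*, 1998; Raz, 1998; Feige, 1998).

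Take $\mathcal C=U\times\Sigma_U$ and $k=|U|$, and call the elements of $\Sigma_W$ *colours*. A set $R$ *lights* the pair $(e,a)$, where $e=(u,w)$, if it contains some $(u,\sigma)$ with $\pi_e(\sigma)=a$. Let $q_{w,a}$ be the fraction of edges $e$ at $w$ for which $(e,a)$ is lit.

**LEMMA 3.** *For every $\eta>0$, it is NP-hard to distinguish the following cases, with constant-size alphabets and parallel edges allowed.*

- *Yes: for some $k$-set, every $w$ has a colour $a$ with $q_{w,a}=1$.*
- *No: for every set of size at most $k$, all but an η fraction of the vertices $w$ satisfy $\sum_aq_{w,a}\le1+\eta$ and $\sum_aq_{w,a}^2\le\eta$.*

*Proof.* Replace $U$ by $U^D$ and $\Sigma_U$ by $\Sigma_U^D$, a device similar to fortification (Moshkovitz, 2014). For each tuple $(u_1,\dots,u_D)$, position $i$ and old edge $(u_i,w)$, create an edge to $w$ that tests the $i$th label. Biregularity and satisfiability are preserved. Soundness δ is preserved too, since fixing $i$ and the other coordinates gives a labelling of the old instance. A satisfying labelling gives the Yes case.

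Suppose instead that the soundness bound holds, and let $|R|\le k$. Let $\ell(u)$ be the number of labels that $R$ gives the tuple $u$, capped at $s=|\Sigma_W|$. Let $\lambda_w$ be the average of ℓ over the edges at $w$. Then $\sum_aq_{w,a}\le\lambda_w$ and $\mathbb E\lambda_w=\mathbb E\ell\le1$.

The centred functions $\mathbb E[\ell|u_i]-\mathbb E\ell$ are mutually orthogonal projections of $\ell-\mathbb E\ell$. Jensen's inequality therefore gives

$$\mathrm{Var}(\lambda_w)\le\frac1D\sum_i\mathrm{Var}(\mathbb E[\ell|u_i])\le\frac{\mathrm{Var}(\ell)}D\le\frac sD.$$

Call a tuple *small* if it has at most $B=\delta^{-1/3}$ labels in $R$. Split $q=q'+q''$ according to whether the edge comes from a small tuple.

Give each small tuple a uniformly random label from its list, or any label if the list is empty. Give $w$ a colour maximizing $q'_{w,a}$. Soundness implies $\mathbb E\max_aq'_{w,a}\le B\delta$. As $\sum_aq'_{w,a}\le B$, we get $\mathbb E\|q'_w\|_2^2\le B^2\delta$.

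Let $\omega_w$ be the fraction of edges at $w$ that come from tuples that are not small. Then $\mathbb E\omega_w\le1/B$ and $\|q''_w\|_2^2\le\omega_w\lambda_w$. By Cauchy–Schwarz,

$$\mathbb E\|q_w\|_2\le B\sqrt\delta+B^{-1/2}=2\delta^{1/6}.$$

Choose δ small and then $D$ large. The inequalities of Markov and Chebyshev give the No case. ∎

In both reductions below, a gene is described by a constant number of random choices with rational probabilities. We list all outcomes with the appropriate multiplicities. This produces polynomially many genes, and $F/|\mathcal X|$ is an expectation over the choices.

### Modularity of the total score

**THEOREM 5.** *Fix $d\ge2$, a rational $\alpha\ge1$ and $\varepsilon>0$. It is NP-hard to approximate Best Regulator Set within $1-e^{-1/\alpha}+\varepsilon$, even when all scores are 0 or 1 and $F$ is α-modular.*

*Proof.* Put $\gamma=1/\alpha$ and fix a large integer $H$. To create a gene, choose $w$ uniformly. Independently for each colour $a$:

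- choose a uniform *main* edge $e_a$ at $w$;
- declare $a$ *free* with probability γ;
- choose $L$ uniformly from $\{0,\dots,H-1\}$, and then $L$ independent uniform *helper* edges at $w$.

The score of $P$ is 1 if, for some $a$, the set $P$ lights $(e_a,a)$ and either $a$ is free or $P$ lights $(e,a)$ for a helper edge $e$ of $a$. Otherwise the score is 0. Two regulators always suffice as a witness, so $f_X$ obeys the same rule.

By independence, $F/|\mathcal X|=\mathbb E_wG_w$, where

$$G_w=1-\prod_a\bigl(1-\varphi(q_{w,a})\bigr),\qquad \varphi(q)=q-(1-\gamma)\frac{1-(1-q)^H}H.$$

Note that $\varphi'(q)=1-(1-\gamma)(1-q)^{H-1}\in[\gamma,1]$.

View $G_w$ as a function of the set of lit pairs. Lighting a new pair of colour $a$ raises it by a number in $[\gamma/\deg w,\,1/\deg w]$ times $\prod_{a'\ne a}(1-\varphi(q_{w,a'}))$. This product can only decrease as more pairs are lit. Thus $G_w$ is α-modular, and so is $F$ by Lemma 1(b).

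In the Yes case, $F_{opt}/|\mathcal X|\ge\varphi(1)\ge1-1/H$. For the No case, observe that

$$\varphi(q)\le\gamma q+Hq^2/2\le1-e^{-\gamma q}+Hq^2.$$

The map $x\mapsto1-\prod_a(1-x_a)$ is monotone and 1-Lipschitz in each coordinate on the unit cube. Hence

$$G_w\le1-\exp\Bigl(-\gamma\sum_aq_{w,a}\Bigr)+H\sum_aq_{w,a}^2.$$

Lemma 3 gives $F_{opt}/|\mathcal X|\le1-e^{-\gamma}+(H+2)\eta$. Choose $H$ large and then η small. ∎

### Modularity of every gene

**THEOREM 6.** *Fix $d\ge1$, a rational $\alpha\ge1$ and $\varepsilon>0$. It is NP-hard to approximate gene-wise α-modular instances within $\kappa(\alpha,d)+\varepsilon$.*

*Proof.* Choose $f$ and μ whose ratio in Definition 2 is below $\kappa+\varepsilon/2$. We may take both to be rational, because the admissible functions on a fixed ground set form a finite union of rational polyhedral cones. Put $V=\sum_Q\mu(Q)f(Q)$ and $y_z=\sum_{Q\ni z}\mu(Q)$, so that $\sum_zy_z\le d$.

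To create a gene, choose $w$ uniformly. Independently for each colour $a$, draw $Q_a$ from μ, taking $Q_a=\emptyset$ with the remaining probability. For each $z\in Q_a$, choose an independent uniform edge $e_{a,z}$ at $w$.

A set $P$ *supplies* $z$ through colour $a$ if $z\in Q_a$ and $P$ lights $(e_{a,z},a)$. Its score is the value of $f$ on all supplied elements. By Lemma 1(b), this score is α-modular and has rank at most $d$. It therefore equals $f_X$.

In the Yes case, all of $Q_a$ is supplied for the distinguished colour of $w$. Thus $F_{opt}/|\mathcal X|\ge V$.

In the No case, fix $R$ and a vertex $w$ satisfying both inequalities of Lemma 3. Different colours supply independent sets. With $q=q_{w,a}$, colour $a$ supplies exactly $\{z\}$ with probability $y_zq(1-q)^{d-1}$. It supplies two or more elements with probability at most $d^2q^2$.

This distribution is within total variation $O(d^2q^2)$ of the one that includes each $z$ independently with probability $1-e^{-y_zq}$. Replacing all colours in this way costs $O(d^2\eta)$ in total variation. Their union then includes each $z$ independently with probability at most $1-e^{-(1+\eta)y_z}$. It can be coupled to lie inside $R_\mu$, except with probability at most $d\eta$. Consequently,

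$$F_{opt}/|\mathcal X|\le\mathbb Ef(R_\mu)+O(d^2\eta)\max f.$$

For small η, this is below $(\kappa+\varepsilon)V$. ∎

For fixed $d$ the value of any output can be checked in polynomial time. Theorems 5 and 6 therefore also exclude randomized algorithms with these expected ratios, unless NP = RP.

## DISCUSSION

What α-modularity provides depends on where it is assumed. For the total score, seeding improves the known guarantee by exactly as much as the query exponent allows, but $1-e^{-1/\alpha}$ remains the limiting constant even at indegree two. For individual genes, the optimal constant is $\kappa(\alpha,d)$, which is strictly larger for every $\alpha>1$. Table 1 compares the bounds at the parameters of the original yeast study.

**Table 1.** Guarantees for $k=45$, $d=3$ and $\alpha=2$, with $F$ evaluated exactly (rounded down)

| Hypothesis | Bound | Ratio |
|---|---|---|
| $F$ is α-modular | $1/(\alpha+1)$ | 0.333 |
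| $F$ is α-modular | $1-e^{-1/\alpha}$ | 0.393 |
| $F$ is α-modular | $\rho_1$, previously known | 0.398 |
| $F$ is α-modular | $\rho_3$, Theorem 1 | 0.412 |
| Every $f_X$ is α-modular | $1-e^{-\xi}$, greedy | 0.451 |

The same objective is studied as two-stage submodular maximization (Balkanski *et al.*, 2016; Stan *et al.*, 2017). That work assumes that the local scores are submodular, which does not in general make $F$ α-modular.

Two questions remain open. We have no closed form for $\kappa(\alpha,d)$ at moderate α, and the threshold in Theorem 4, which we did not optimize, lies far above practical values. Also, our hard instances use general scores, as Problem 1 permits. We do not know whether mutual information on three-valued expression data admits better guarantees.
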